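# Optimal Matrix Means for Multilayer Graph Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power mean Laplacian merges the layers of a multilayer graph through a matrix power mean with exponent $p$. In expectation it only improves as $p\to-\infty$, and it was left open whether sampled graphs behave in the same way. We determine the best means, among all quasi-arithmetic matrix means, for sampled stochastic block models with regular layers of any fixed degree $d\ge3$. A mean admits no uniform improvement for many layers if and only if its generator is operator concave. For power means this is the range $-1\le p\le1$. When the informative layers are equally strong and their partitions overlap without coinciding, the harmonic mean with an explicit shift is the unique most accurate mean. When the layers carry noisy copies of one bisection, the harmonic mean attains the information-theoretic threshold, and no other mean does.

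## 1 Introduction

A multilayer graph records several kinds of relations on one set of nodes, and a clustering method has to decide how to combine them. Existing approaches include weighted averaging [6], co-regularization of the embeddings [12], and coupling copies of the nodes in a larger matrix [8]. Closest to our work is the power mean Laplacian $L_p$ of Mercado, Gautier, Tudisco and Hein [15]. They prove that, in expectation, the set of block models recovered by $L_p$ grows as $p$ decreases. Their experiments favor $p=-10$, and they pose as an open problem whether a smaller $p$ gives a smaller variance around the expected behavior. The concentration bounds of [16] transfer the analysis in expectation to graphs of growing degree, but do not identify a best mean.

Much is now known about the limits of the problem itself. For the model of [7], where each layer sees a noisy copy of a bisection, the recovery threshold was found in [20] for growing degrees and in [10] for bounded degrees. The algorithm of [10] counts decorated paths, and a spectral method is left open there. For Gaussian layers, [21] reaches the threshold with a matrix of size $nT$, for $n$ nodes and $T$ layers.

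In this paper we optimize over all means of the form $f^{-1}\big(\frac1T\sum_tf(L^{(t)})\big)$, for sampled regular layers of bounded degree. We consider three settings, see Section 3.

1. For layers of arbitrary quality, the admissible means are exactly those with $f$ operator concave. In particular $L_{-10}$ is inadmissible.
2. For equally strong layers, the harmonic mean with an explicit shift has the smallest variance of all means. In the regular model this answers the question of [15] negatively: the best exponent is $-1$.
3. For noisy copies of a bisection, no estimator has a better threshold than the harmonic mean. This gives a spectral method for the regular, equal-strength analogue of the problem in [10].

Our tools are the polynomial method for strong convergence [5], recently applied to degree-regular block models in [22], and subordination for outliers [1, 3]. The optimization in the second setting follows the idea used in [13] to design spectral initializations for phase retrieval.

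## 2 Spectral clustering with quasi-arithmetic means of Laplacians

Let $W^{(1)},\dots,W^{(T)}$, $T\ge2$, be adjacency matrices of $d$-regular multigraphs on $n$ nodes, with $d\ge3$. The normalized Laplacians $L^{(t)}=I-W^{(t)}/d$ share the eigenvector $\mathbf 1$, and we restrict all matrices to $\mathbf 1^\perp$.

### 2.1 Generators and means

**Definition 1.** A *generator* is a function $f\in C^1[0,2]$ with $f'>0$. Its mean Laplacian is
$$M_f=f^{-1}\Big(\frac1T\sum_{t=1}^Tf(L^{(t)})\Big).$$

For $f_{p,\varepsilon}(\ell)=(\ell+\varepsilon)^p/p$, read as $\log(\ell+\varepsilon)$ when $p=0$, the matrix $M_f+\varepsilon I$ is the power mean Laplacian $L_p$ with shift $\varepsilon$. We also allow $\varepsilon\le0$, provided the matrices $L^{(t)}+\varepsilon I$ stay uniformly positive definite on $\mathbf 1^\perp$. Then $f_{p,\varepsilon}$ can be altered near $0$ to give a generator without changing $M_f$.

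The spectrum of the Laplacian of the $d$-regular tree is the *bulk*
$$B=[\ell_-,\ell_+],\qquad \ell_\pm=1\pm2\sqrt{d-1}/d.$$
Two generators are *equivalent* if they agree on $B$ up to an increasing affine map. A function $f$ is *operator concave* on $B$ if $f(\frac{A+A'}2)\succeq\frac{f(A)+f(A')}2$ for all self-adjoint matrices $A,A'$ with spectra in $B$.

### 2.2 Accuracy of the embedding

As in [15], nodes are embedded using the eigenvectors of the smallest eigenvalues of $M_f$. Suppose each node has a hidden type, and let $\mathbf u\perp\mathbf 1$ be a unit eigenvector for the smallest eigenvalue.

**Definition 2.** The *accuracy* $\operatorname{acc}(f)$ is the squared norm of the projection of $\mathbf u$ onto the vectors that are constant on each type. In a random model, $f$ *recovers* if there is $c>0$ such that $\operatorname{acc}(f)\ge c$ with probability tending to one. It *fails* if $\operatorname{acc}(f)\to0$ in probability.

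Thus $1-\operatorname{acc}(f)$ is the variance of the embedding within the types.

## 3 Regular stochastic block model on multilayer graphs

A *model* consists of a finite set $\Omega$ of at least two types, a probability vector $\pi$, and stochastic matrices $P_1,\dots,P_T$ that are reversible with respect to $\pi$. All entries are positive and rational. We let $n\to\infty$ along the multiples of a fixed integer for which all the numbers $n\pi_aP_t(a,b)$ are even integers.

Types $\xi_1,\dots,\xi_n$ are assigned uniformly at random, with $n\pi_a$ nodes of type $a$. Given the types, we draw $dT$ independent perfect matchings, $d$ for each layer. A matching of layer $t$ is uniform among those that match exactly $n\pi_aP_t(a,b)$ nodes of type $a$ to nodes of type $b$.

Let $E$ be the space of mean-zero functions in $L^2(\pi)$. It embeds isometrically in $\mathbf 1^\perp$ by $\iota x=n^{-1/2}(x(\xi_i))_i$. We regard $P_t$ as a self-adjoint operator on $E$, with eigenvalues in $(-1,1)$.

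A model is *weak* if all these eigenvalues have modulus less than $\lambda_c=(d-1)^{-1/2}$. Every layer of a weak model lies below its own Kesten–Stigum threshold. We will see that every generator either recovers or fails. All proofs are in the Appendix.

### 3.1 Case 1: Layers of arbitrary quality

We first put no restriction on the model. Layers may be strong, weak, pure noise or disassortative, and they may follow different partitions.

**Definition 3.** A generator $g$ *improves on* $f$ for $T$ layers if it recovers every $T$-layer model that $f$ recovers, and also some weak $T$-layer model on which $f$ fails. We call $f$ *admissible* if no generator improves on it for infinitely many $T$.

We ask for the gain to occur on a weak model so that it comes from merging layers.

**Theorem 1.** *A generator $f$ is admissible if and only if it is operator concave on $B$. If it is not, a single generator improves on it for all sufficiently large $T$.*

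**Corollary 1.** *Let $\varepsilon>0$.*

1. *$L_p$ is admissible if and only if $-1\le p\le1$.*
2. *If $|p|>1$, then $L_p$ can be improved on for every $T\ge2$ for which it recovers at least one weak model.*
3. *On any fixed weak model, $L_p$ fails for all sufficiently negative $p$. This remains true for shifts $\varepsilon=o(|p|)$, such as the shift $\log(1+|p|)$ used in [15].*

### 3.2 Case 2: Equally strong layers with partial information

A model has *equal strength* $\lambda\in(0,1)$ if $P_t=\lambda\Pi_t$ on $E$, where each $\Pi_t$ is an orthogonal projection. This holds when layer $t$ has its own partition of the types, and a neighbor is drawn from a node's own block with probability $\lambda$ and from the whole graph otherwise. Noise layers have $\Pi_t=0$. The agreement between the layers is measured by
$$\kappa=\Big\|\sum_t\Pi_t\Big\|\le T.$$
Put
$$y_\lambda(\ell)=\frac{1+(d-1)\lambda^2-d\lambda(1-\ell)}{1-\lambda^2}.$$

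**Theorem 2.** *Consider a model of equal strength $\lambda$ with $1<\kappa<T$. For every generator $f$, $\operatorname{acc}(f)$ converges in probability to a constant. Some generator recovers if and only if*
$$\lambda^2\Big(d-1+\frac{d(\kappa-1)^2}{T-1}\Big)>1.\tag{1}$$
*In that case the largest limiting accuracy is attained by the harmonic mean $L_{-1}$ with shift*
$$\varepsilon^*=\frac{1-\lambda}{d\lambda}\Big(1-(d-1)\lambda+(1+\lambda)\frac{\kappa-1}{T-\kappa}\Big),\tag{2}$$
*and every generator attaining it is equivalent to $f_{-1,\varepsilon^*}$. Its value is the unique $\gamma\in(0,1)$ with*
$$\int\frac{(T-\kappa)y_\lambda+\kappa-1}{\big(T-1-\gamma(\kappa-1)\big)y_\lambda+\gamma(\kappa-1)^2/\kappa}\,d\mu=1,\tag{3}$$
*where $\mu$ is the Kesten–McKay law on $B$.*

For $\kappa=T$ the same proof shows that the arithmetic mean, which is the limit $\varepsilon^*\to\infty$, is optimal. Note that $L^{(t)}+\varepsilon^*I$ is proportional to $y_\lambda(L^{(t)})+\frac{\kappa-1}{T-\kappa}I$, and that $y_\lambda(L^{(t)})$ is the Bethe Hessian of the layer [19].

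The open problem of [15] was posed for three equal clusters and three layers, where layer $t$ separates cluster $t$ from the other two. Here $\kappa=3/2$. Take $d=3$ and $\lambda=2/3$. The model is weak, condition (1) holds, and $\varepsilon^*=1/27$. With this shift $L_{-1}$ recovers, every other exponent gives a strictly larger variance, and all sufficiently negative exponents fail.

The following heuristic reconciles this with the experiments in [15]. Up to an affine map, the generator of $L_{-10}$ with shift $\log11$ agrees to second order at $\ell=1$ with a harmonic generator of shift about $-0.38$. In the three-cluster model with $d=10$ and $\lambda=1/3$, formula (2) gives about $-0.31$. So a very negative exponent with a large shift imitates a harmonic mean with a negative shift.

### 3.3 Case 3: Partitions that fluctuate around a consensus

Let a type be a vector $(\sigma_0,\dots,\sigma_T)\in\{\pm1\}^{T+1}$. Under $\pi$ the consensus label $\sigma_0$ is uniform, and each $\sigma_t$ independently agrees with it with probability $(1+\rho)/2$, where $0<\rho<1$. Let
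$$P_t(a,b)=\pi_b\big(1+\lambda\sigma_t(a)\sigma_t(b)\big).$$
This is the regular version of the model in [7]. It has equal strength $\lambda$, and $\kappa=1+(T-1)\rho^2$.

**Theorem 3.** *Let $\Lambda=\lambda^2\big(d-1+d(T-1)\rho^4\big)$.*

1. *If $\Lambda>1$, the first eigenvector of $L_{-1}$ with shift (2) satisfies $\langle\mathbf u,\iota\sigma_0\rangle^2\to\gamma T\rho^2/\kappa>0$ in probability, with $\gamma$ as in (3).*
2. *If $\Lambda<1$, every unit vector $\hat{\mathbf u}$ computed from the graphs satisfies $\langle\hat{\mathbf u},\iota\sigma_0\rangle\to0$ in probability.*
3. *Fix $\lambda$ with $(dT-1)^{-1}<\lambda^2<(d-1)^{-1}$, so that $\Lambda$ crosses $1$ as $\rho$ varies. Up to equivalence, exactly one generator recovers for all $\rho$ with $\Lambda>1$, and it is a harmonic one.*

All our results assume regular layers of a common degree, and the optimal shift depends on the parameters of the model. We do not treat irregular degrees.

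## Appendix A. Proofs for the block model analysis

Section A.1 describes the limit $n\to\infty$, and Section A.2 reduces recovery to scalar quantities. Sections A.3, A.4 and A.5 treat the three cases. Section A.6 proves the convergence stated in A.1. We write $\mu(h)=\int h\,d\mu$.

### A.1 The limiting operators

Take one letter for each matching, and let $S_t$ be the set of letters of layer $t$. Let $\Gamma$ be the group generated by all letters subject to the relations $s^2=e$, and let $\Gamma_t$ be the subgroup generated by $S_t$. Put $P_s=P_t$ for $s\in S_t$, and $P_g=P_{s_1}\cdots P_{s_j}$ for a reduced word $g=s_1\cdots s_j$.

The matchings define a representation $U^n$ of $\Gamma$ on $\mathbf 1^\perp$. On $\ell^2(\Gamma)\otimes E$ let $U^0_s(\delta_g\otimes x)=\delta_{sg}\otimes x$. In the spirit of [18], let $U_s$ agree with $U_s^0$ except on $(\delta_e\otimes E)\oplus(\delta_s\otimes E)$, where it equals
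$$\begin{pmatrix}P_s&\sqrt{I-P_s^2}\\ \sqrt{I-P_s^2}&-P_s\end{pmatrix}.$$
Each $U_s$ is a self-adjoint involution, so $U$ is a representation of $\Gamma$. Put $Jx=\delta_e\otimes x$ and $\mathcal L_t=I-\frac1d\sum_{s\in S_t}U_s$, and define $\mathcal L_t^0$ from $U^0$ in the same way.

**Lemma 1.** *We have $J^*U_gJ=P_g$, and the vectors $U_gJx$ span a dense subspace. The function $\chi(g)=\operatorname{Tr}(U_g-U_g^0)$ is invariant under conjugation and vanishes on $e$ and on letters. It equals $\operatorname{Tr}P_g$ on cyclically reduced words of length at least two.*

*Proof.* Expand $U_g$ into paths on $\Gamma$. Under the letter $s$, a path moves from $a$ to $sa$, and it may also stay if $a\in\{e,s\}$. If after this step it sits at a word beginning with $s$, every later step lengthens the word. Otherwise the step shortened the word or stayed at $e$.

Hence the only path from $e$ to $e$ is the constant one. If $g$ is cyclically reduced, repeating a closed path periodically shows that it too is constant at $e$. This gives both formulas. The values of $\chi$ on $e$ and on letters are immediate. Conjugation invariance follows from $\operatorname{Tr}(AC-A_0C_0)=\operatorname{Tr}(CA-C_0A_0)$, valid when $A-A_0$ and $C-C_0$ have finite rank.

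Finally, if $g$ ends in $s$, then $U_gJx$ equals $\delta_g\otimes\sqrt{I-P_s^2}\,x$ plus terms on shorter words. Density follows by induction on the length. ∎

For continuous functions $f_t$, let
$$X_n=\sum_tf_t(L^{(t)}),\qquad X=\sum_tf_t(\mathcal L_t),\qquad X^0=\sum_tf_t(\mathcal L^0_t),$$
and let $b=\min\operatorname{spec}X^0$. As $X-X^0$ is compact, the spectrum of $X$ below $b$ is discrete.

**Proposition 1.** *For every continuous $\phi$, $\iota^*\phi(X_n)\iota\to J^*\phi(X)J$ in probability. The $j$th smallest eigenvalue of $X_n$ converges in probability to the $j$th eigenvalue of $X$ below $b$, or to $b$ if there are fewer than $j$.*

We now describe a single layer. If $P_tx=\lambda x$ and $\|x\|=1$, then $\ell^2(\Gamma_t)\otimes x$ reduces $\mathcal L_t$. Let $\nu_\lambda$ be the spectral measure of $\mathcal L_t$ at $Jx$. This construction makes sense for all real $|\lambda|<1$. The measure $\nu_0=\mu$ is the Kesten–McKay law, whose density vanishes like a square root at $\ell_\pm$.

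Let $q_j$ be the non-backtracking polynomials, so that $q_j(\mathcal L_t)$ is the sum of $U_g$ over the words of length $j$ in $\Gamma_t$. They are orthogonal for $\mu$. For $j\ge1$, put $m_j=d(d-1)^{j-1}$. Then $\mu(q_j^2)=m_j$, and Lemma 1 gives $\nu_\lambda(q_j)=m_j\lambda^j$. The classical generating function is
$$k_\lambda:=1/y_\lambda=\sum_{j\ge0}\lambda^jq_j\quad\text{on }B,\qquad|\lambda|<\lambda_c.$$

**Lemma 2.** *We have $y_\lambda\nu_\lambda=\mu$. If $|\lambda|\le\lambda_c$, then $\nu_\lambda=k_\lambda\mu$. If $|\lambda|>\lambda_c$, then*
$$\nu_\lambda=c_\lambda\nu_{\lambda'}+(1-c_\lambda)\delta_{\ell_\lambda},\qquad\lambda'=\frac1{(d-1)\lambda},\qquad c_\lambda=\frac{(d-1)(1-\lambda^2)}{(d-1)^2\lambda^2-1},\tag{4}$$
*where $\ell_\lambda\notin B$ is the zero of $y_\lambda$. Moreover, $\langle v,\mathcal L_tv\rangle\in B$ for every unit vector $v\in\ell^2(\Gamma_t)\otimes E$ with $J^*v=0$.*

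*Proof.* For $|\lambda|<\lambda_c$ compare the integrals of the $q_j$, and pass to the limit for $|\lambda|=\lambda_c$. Tested against a polynomial, $y_\lambda\nu_\lambda=\mu$ is a rational identity in $\lambda$, so it holds for all $\lambda$. Together with $k_\lambda=c_\lambda k_{\lambda'}$, it gives (4).

Deleting $e$ from $\ell^2(\Gamma_t)\otimes x$ turns $\sum_{s\in S_t}U_s$ into $d$ rooted $(d-1)$-ary trees, each with a loop of weight $-\lambda$ at the root. Summing
$$2|v_{\rm parent}v_{\rm child}|\le v_{\rm parent}^2/\sqrt{d-1}+\sqrt{d-1}\,v_{\rm child}^2$$
over the edges, and using $|\lambda|\le\sqrt{d-1}$, bounds the norm by $2\sqrt{d-1}$. ∎

### A.2 Reduction to scalar quantities

For a continuous function $r$ on $[0,2]$ that is positive on $B$, define
$$H_r(\lambda)=\inf\{\nu_\lambda(ru^2):u\in L^2(\nu_\lambda),\ \nu_\lambda(u)=1\}.$$
If $r>0$ on the support of $\nu_\lambda$, then $H_r(\lambda)=1/\nu_\lambda(1/r)$. Otherwise $r(\ell_\lambda)\le0$, and $-\infty\le H_r(\lambda)\le0$. Put
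$$\theta(r)=\lambda_{\max}\Big(\sum_t\big(I-H_r(P_t)\big)\Big),$$
with $\theta(r)=\infty$ if one of the values of $H_r$ involved is $-\infty$.

A *calibration* of a generator $f$ is an increasing affine image $r$ of $f$ that is positive on $B$ and satisfies
$$\mu(1/r)=1,\qquad\mu(1/r^2)\le T/(T-1).\tag{5}$$
For $\omega>-f(\ell_-)$ let $F(\omega)=H_{f+\omega}(0)$ and $r_\omega=(f+\omega)/F(\omega)$. Every calibration has this form. The function $F$ is analytic and concave, and $F'(\omega)=\mu(1/r_\omega^2)$. By the square-root edge of $\mu$, $F'$ decreases strictly from $\infty$ to $1$. Hence exactly one calibration, denoted $r_f$, has equality in (5). The others correspond to larger $\omega$.

**Proposition 2.** *Let $f$ be a generator.*

1. *If $\theta(r_f)\le1$, then $f$ fails, and $\theta(r)<1$ for all other calibrations $r$.*
2. *If $\theta(r_f)>1$, then $f$ recovers, and exactly one calibration $r$ has $\theta(r)=1$.*
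3. *In case 2, suppose the model has equal strength $\lambda$ and $\kappa>1$. Then $h=1/r$ is positive and bounded on the support of $\nu_\lambda$, $\nu_\lambda(h)=\kappa/(\kappa-1)$, and*
$$\operatorname{acc}(f)\to\gamma_f:=\frac{T-(T-1)\mu(h^2)}{\frac{(\kappa-1)^2}{\kappa}\nu_\lambda(h^2)-(\kappa-1)\mu(h^2)}.\tag{6}$$
*More precisely, let $\Pi_*$ project onto the top eigenspace of $\sum_t\Pi_t$, and let $\mathcal P_n$ project onto the first $\operatorname{rank}\Pi_*$ eigenvectors of $M_f$. Then $\iota^*\mathcal P_n\iota\to\gamma_f\Pi_*$ in probability.*

*Proof.* We may assume $f=r_f$, so that $F(0)=1$ and $F'(0)=T/(T-1)$. Take all $f_t=f$ in Proposition 1. The function
$$z(\omega)=(T-1)F(\omega)-T\omega$$
decreases from $T-1$ to $-\infty$ on $[0,\infty)$. It has $z'(0)=0$, and $z'<0$ elsewhere.

*The bulk edge.* Let $\mathcal K_t=\ell^2(\Gamma_t)\otimes E$. The algebras of the groups $\Gamma_t$ are free. Biane's subordination theorem [3, Theorem 3.1] therefore gives, for large $\omega$,
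$$\text{the compression of }(X^0-z(\omega))^{-1}\text{ to }\mathcal K_t\text{ is }(f(\mathcal L_t^0)+\omega)^{-1}.\tag{7}$$
In particular, the Stieltjes transform $G$ of $X^0$ at $\delta_e$ satisfies $G(z(\omega))=1/F(\omega)$.

If $b>T-1$, this identity extends to $\omega=0$, and differentiating it gives $F'(0)=0$, which is false. If $b<T-1$, it continues $G$ analytically through the endpoint $b$ of the support, which is impossible. So $b=T-1$, and (7) holds for all $\omega>0$ by analyticity.

*A Schur complement.* Fix $\omega>0$ and put
$$Z=X-z(\omega),\qquad Z^0=X^0-z(\omega)\succ0,\qquad Z_t=Z^0+f(\mathcal L_t)-f(\mathcal L_t^0).$$
The difference $Z_t-Z^0$ is supported on $\mathcal K_t$. By (7), the Schur complement of $Z_t$ onto $\mathcal K_t$ is $f(\mathcal L_t)+\omega$.

For an operator $Y$ and $x\in E$, let $S_Y(x)=\inf\{\langle v,Yv\rangle:J^*v=x\}$. Split $\mathcal K_t$ into the cyclic subspaces $L^2(\nu_\lambda)$ and their orthogonal complement. On that complement $f(\mathcal L_t)+\omega$ is positive, by Lemma 2. With $F_\lambda(\omega)=H_{f+\omega}(\lambda)$, we obtain
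$$S_{Z_t}(x)=\langle x,F_{P_t}(\omega)x\rangle,\qquad S_{Z^0}(x)=F(\omega)\|x\|^2.$$
If some $F_\lambda(\omega)$ is $-\infty$, then $S_{Z_t}=-\infty$ at the corresponding eigenvector.

Now $(JE)^\perp=\bigoplus_t\mathcal H_t$, where $\mathcal H_t$ is carried by the words ending in $S_t$. None of $Z,Z^0,Z_t$ couples two different summands. On $\mathcal H_t$ we have $Z=Z_t$, and $Z_{t'}=Z^0$ for $t'\ne t$. Minimizing separately over each summand gives
$$S_Z-S_{Z^0}=\sum_t(S_{Z_t}-S_{Z^0}).$$
This is the additivity familiar from conditionally free convolution [4]. When all terms are finite, $S_Z$ is thus the quadratic form of
$$S(\omega)=\sum_tF_{P_t}(\omega)-(T-1)F(\omega)I=F(\omega)\Big(I-\sum_t\big(I-H_{r_\omega}(P_t)\big)\Big).$$
In all cases, $X\succeq z(\omega)$ if and only if $\theta(r_\omega)\le1$. If $z(\omega)$ lies below the spectrum of $X$, then $\theta(r_\omega)<1$ and
$$J^*(X-z(\omega))^{-1}J=S(\omega)^{-1}.\tag{8}$$

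*Part 1.* Here $S(0)\succeq0$. Each $F_\lambda$ is concave. For large $\omega_1$, strict Cauchy–Schwarz gives $F_\lambda'(\omega_1)\ge1+c$, with some $c>0$, for all the eigenvalues $\lambda$ involved. Since $F(\omega)\le1+T\omega/(T-1)$, we get $S(\omega)\succeq Tc\,\omega I$ on $(0,\omega_1]$. So $\theta(r_\omega)<1$ for all $\omega>0$, and $X\succeq T-1$.

As $T-1-z(\omega)=O(\omega^2)$, identity (8) shows that the spectral measure of $X$ on $JE$ has no atom at $T-1$. Let $\phi\ge0$ be continuous and equal to one near $T-1$. By Proposition 1, with high probability
$$\|\iota^*\mathbf u\|^2\le\operatorname{Tr}\iota^*\phi(X_n)\iota\to\operatorname{Tr}J^*\phi(X)J.$$
The limit can be made arbitrarily small, so $f$ fails.

*Part 2.* Since $F_\lambda(\omega)\downarrow F_\lambda(0)$ as $\omega\downarrow0$, we have $\theta(r_\omega)>1$ for small $\omega$. So the bottom of the spectrum of $X$ is an isolated eigenvalue $z(\omega_0)<T-1$. Let $\mathcal P$ be its spectral projection.

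We claim that $J^*$ is injective on the range of $\mathcal P$. Take $\omega=\omega_0$, and suppose $Zv=0$ with $v=\sum_tv_t$ and $v_t\in\mathcal H_t$. As $Z\succeq0$ and $\sum_t\langle v_t,Zv_t\rangle=0$, we get $Z_tv_t=Zv_t=0$. The component $w$ of $v_t$ in $\mathcal K_t$ then satisfies $(f(\mathcal L_t)+\omega_0)w=0$ and $J^*w=0$. If $w\neq0$, it is an eigenvector of $\mathcal L_t$ with eigenvalue outside $B$, contrary to Lemma 2. So $w=0$, hence $Z^0v_t=0$ and $v_t=0$.

It follows that $S(\omega_0)$ is singular, so $\theta(r_\omega)=1$ exactly at $\omega=\omega_0$. Let $\mathcal P_n$ project onto the first $\operatorname{rank}\mathcal P$ eigenvectors of $X_n$. By Proposition 1, $\iota^*\mathcal P_n\iota\to J^*\mathcal PJ$, which has the same rank as $\mathcal P$. Hence $\|\iota^*\mathbf u\|^2$ lies asymptotically between the smallest and largest nonzero eigenvalues of $J^*\mathcal PJ$.

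*Part 3.* Since $H_r(0)=1$, the equation $\theta(r)=1$ reads $H_r(\lambda)=(\kappa-1)/\kappa>0$. This gives the claims on $h$. Now $S=FI-(F-F_\lambda)\sum_t\Pi_t$, and the residue of (8) at $\omega_0$ yields
$$J^*\mathcal PJ=\frac{-z'}{\kappa F_\lambda'-(\kappa-1)F'}\,\Pi_*.$$
The denominator is positive because $F_\lambda'\ge1$ and $F'<T/(T-1)$. Substituting $F'=\mu(h^2)$ and $F_\lambda'=\nu_\lambda(h^2)/\nu_\lambda(h)^2$ gives (6). ∎

### A.3 Layers of arbitrary quality

The likelihood ratios $k_\lambda=d\nu_\lambda/d\mu$ are resolvents, and resolvents generate the operator convex functions. We use Kraus's representation [2, Theorem V.4.6]. If $x$ is the increasing affine coordinate mapping $B$ onto $[-1,1]$, every operator convex function has, for $|x|<1$, the form
$$u(x)=u(0)+u'(0)x+\int_{[-1,1]}\frac{x^2}{1-sx}\,dm(s),\tag{9}$$
with $m$ a finite positive measure.

Let $\mathcal C$ be the closed convex cone in $L^2(\mu)$ generated by $\pm1$ and the functions $k_\lambda$ with $|\lambda|<\lambda_c$.

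**Lemma 3.** *A continuous function $u$ on $B$ lies in $\mathcal C$ if and only if it is operator convex. If it does not, then for every neighborhood $O$ of $B$ there are $\delta>0$ and $w\in C^\infty[0,2]$, equal to one outside $O$, such that*
$$\mu(w)=0,\qquad\mu(uw)<0,\qquad\nu_\lambda(w)\ge\delta\lambda^2\quad\text{for all }|\lambda|<1.$$

*Proof.* Each $k_\lambda$ is the inverse of a positive affine function, so it is operator convex. An element $u\in\mathcal C$ is therefore an almost everywhere limit of operator convex functions. Convex functions that converge on a dense set converge locally uniformly in the interior. Hence $u$ is operator convex.

Conversely, letting $\lambda\downarrow0$ in $(k_{\pm\lambda}-1)/\lambda$ and $(k_\lambda+k_{-\lambda}-2)/\lambda^2$ shows that $\mathcal C$ contains $\pm q_1$ and $q_2$. It also contains $1/(1-sx)$ for $|s|<1$, and hence $x^2/(1-sx)$. By (9), $u(ax)\in\mathcal C$ for $0<a<1$. Now let $a\to1$.

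If $u\notin\mathcal C$, separation gives $w_1=\sum_jb_jq_j\in L^2(\mu)$ with $b_0=b_1=0$, $\mu(uw_1)<0$, and $\sum_jb_jm_j\lambda^j\ge0$ for $|\lambda|<\lambda_c$. Put
$$w_0=\sum_{j\le N}b_ja^jq_j+\delta_0q_2.$$
Choose $a<1$ close to one and $\delta_0>0$ small, and then $N$ large. The numbers $|b_j|m_j\lambda_c^j$ are bounded, so the omitted terms contribute $O(a^N)\lambda^2$ to $\nu_\lambda(w_0)$. Thus $\mu(uw_0)<0$, and $\nu_\lambda(w_0)\ge\delta_0\lambda^2$ for $|\lambda|\le\lambda_c$.

Let $w=\zeta w_0+1-\zeta$, where $0\le\zeta\le1$ is smooth, equals one on $B$, and is supported in a small neighborhood $O'\subset O$. For $|\lambda|>\lambda_c$, equation (4) gives
$$\nu_\lambda(w)\ge c_\lambda\,\delta_0/(d-1)^2+(1-c_\lambda)w(\ell_\lambda).$$
If $\ell_\lambda\notin O'$, then $w(\ell_\lambda)=1$. If $\ell_\lambda\in O'$, then $1-c_\lambda$ is small, while $w$ is bounded independently of $O'$. For $O'$ small enough, the right side is therefore bounded below by a positive constant. ∎

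We use the following argument twice to produce weak models that separate two generators.

**Observation 1.** *Suppose $f$ recovers a weak $T$-layer model. Let $r$ be a calibration of $g$ such that $\theta(r)>1$ for all weak parameters, rational or not, with $\theta(r_f)=1$. Then $g$ recovers a weak model on which $f$ fails.*

Indeed, replace each $P_t$ by $aP_t+(1-a)\mathbf 1\pi^\top$. Both values of $\theta$ are continuous in $a\in[0,1]$ and vanish at $a=0$. Take a rational $a$ slightly below the first point where $\theta(r_f)=1$, and apply Proposition 2.

*Proof of Theorem 1.* Let
$$u_f=-\frac{f-\mu(f)}{\|f-\mu(f)\|_{L^2(\mu)}}.$$
As $T\to\infty$, the value of $\omega$ that defines $r_f$ tends to infinity, and $1/r_\omega=1-(f-\mu(f))/\omega+O(\omega^{-2})$ uniformly on $[0,2]$. By (5),
$$1/r_f=1+u_T/\sqrt{T-1},$$
where $\mu(u_T)=0$ and $u_T\to u_f$ uniformly.

Both $u_f$ and $q_1=d(1-\ell)$ decrease, so $\mu(u_fq_1)>0$. Put $a_T=\mu(u_Tq_1)/\mu(u_fq_1)$, which tends to one. The expansion of $k_\lambda$ shows that $|\nu_\lambda(v)|\le C\lambda^2\|v\|_\infty$ whenever $\mu(v)=\mu(vq_1)=0$. Applying this to $v=u_T-a_Tu_f$, and using $\nu_\lambda(u_T)=O(|\lambda|)$, gives
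$$\sqrt{T-1}\,\big(1-H_{r_f}(\lambda)\big)=a_T\,\nu_\lambda(u_f)+o(1)\lambda^2\tag{10}$$
uniformly in $|\lambda|<1$.

Suppose first that $f$ is not operator concave on $B$. Apply Lemma 3 to $u_f$. For small $s>0$, the function $g=-(u_f+sw)$ is a generator, and $u_g=c\,(u_f+sw)$ with $c>1$. Hence
$$\nu_\lambda(u_g)\ge c\,\nu_\lambda(u_f)+s\delta\lambda^2.$$
By (10) for $f$ and $g$, there are constants $c_T\to c$ such that, for large $T$,
$$1-H_{r_g}\ge c_T(1-H_{r_f})\quad\text{on }(-1,1).$$
So $\theta(r_g)\ge c_T\theta(r_f)$ in every $T$-layer model. By (10), $f$ recovers a weak model with many identical assortative layers. Proposition 2 and Observation 1 show that $g$ improves on $f$ for all large $T$.

Now suppose that $f$ is operator concave on $B$, and that $g$ improves on $f$ for infinitely many $T$. Take two types of equal size, so that each $P_t$ is a scalar on $E$. Fix finitely many rational $\lambda_i\in(-\lambda_c,\lambda_c)$ and numbers $b_i>0$. Let $\lfloor b_i\sqrt{T-1}\rfloor$ layers have $P_t=\lambda_i$, and let the others have $P_t=0$. With $v=\sum_ib_i(k_{\lambda_i}-1)$, equation (10) gives
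$$\theta(r_f)\to\mu(u_fv),\qquad\theta(r_g)\to\mu(u_gv).$$
Hence $\mu(u_fv)>1$ implies $\mu(u_gv)\ge1$. By Lemma 3, such $v$ approximate $(1+\delta)u_f$ in $L^2(\mu)$ for every $\delta>0$. So $\mu(u_gu_f)\ge1$, and the unit vectors $u_g$ and $u_f$ coincide on $B$. Then $f$ and $g$ recover the same weak models, a contradiction. ∎

*Proof of Corollary 1.* For $|p|\le1$, the function $f=f_{p,\varepsilon}$ is operator concave [2, Chapter V]. Let $|p|>1$ and $r=r_f$. We claim that neither $v=r$ nor $v=-1/r$ is operator concave on $B$.

Both functions are increasing and real analytic on $[\ell_-,\infty)$. If $-v$ had the form (9), Stieltjes inversion would show that $m$ puts no mass on $(0,1]$. The formula would then persist on the whole half-line, so $v$ would be operator concave there. A nonnegative operator concave function on a half-line is operator monotone [2, Theorem V.2.5]. So $v-v(\ell_-)$, and hence $r$, would be operator monotone. This contradicts Löwner's theorem, because $z^p/p$ does not preserve the upper half-plane. Part 1 follows from Theorem 1.

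For part 2, apply Lemma 3 to $u=1/r$ with $O=\{r>0\}$, and put
$$g=\frac r{1+swr}.$$
For small $s>0$ this is a generator. On $O$ we have $1/g=1/r+sw$, so $g$ is a calibration of itself. If $r>0$ on the support of $\nu_\lambda$, then $H_g(\lambda)\le H_r(\lambda)$, strictly when $\lambda\ne0$.

Otherwise $w(\ell_\lambda)=1$, so $g(\ell_\lambda)\le r(\ell_\lambda)$. By (4) we also have $\int_Bg^{-1}d\nu_\lambda\ge\int_Br^{-1}d\nu_\lambda$. In the definition of $H$, minimize first over the values of $u$ on $B$ with $u(\ell_\lambda)$ fixed. This again gives $H_g(\lambda)\le H_r(\lambda)$.

Hence $\theta(g)\ge\theta(r)$ in every model. For weak parameters with $\theta(r)=1$ the inequality is strict, since a top eigenvector cannot be annihilated by all the $P_t$. Proposition 2 and Observation 1 finish part 2.

For part 3, write
$$\frac1{r_f}=\frac{C_p}{1-\beta_p\big((\ell+\varepsilon)/(\ell_-+\varepsilon)\big)^p},\qquad 0<\beta_p<1,\quad0<C_p\le1.$$
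As $p\to-\infty$, we have $1/r_f-C_p\to0$ on $(\ell_-,\ell_+]$. By the $L^2$ bound in (5), this convergence also holds in $L^1(\mu)$. So $C_p\to1$, and $\nu_\lambda(1/r_f)\to1$ for every $|\lambda|<\lambda_c$. Thus $\theta(r_f)\to0$. ∎

### A.4 Equally strong layers

*Proof of Theorem 2.* Convergence of the accuracy follows from Proposition 2. Write $\nu=\nu_\lambda$ and $y=y_\lambda$. Then $\mu=y\nu$, and $y\ge0$ on the support of $\nu$. Call $h\in L^2(\nu)$ *feasible* if
$$\mu(h)=1,\qquad\nu(h)=\kappa/(\kappa-1).$$
For $\gamma\in[0,1]$ put $\alpha=T-1-\gamma(\kappa-1)$ and $\beta=\gamma(\kappa-1)^2/\kappa$, and let
$$Q_\gamma(h)=\nu\big((\alpha y+\beta)h^2\big),\qquad Q(\gamma)=\inf_{h\text{ feasible}}Q_\gamma(h).$$
By Proposition 2, a recovering generator $f$ gives a feasible $h$ with
$$Q_0(h)<T,\qquad Q_{\gamma_f}(h)=T.\tag{11}$$

*The endpoints.* As an infimum of affine functions, $Q$ is concave and upper semicontinuous, so it is continuous on $[0,1]$. A feasible $h$ is not constant, so Jensen's inequality gives $Q_1(h)>(T-\kappa)+\kappa=T$. The infimum is attained for $\gamma>0$, so $Q(1)>T$.

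Let $D=\sum_{j\ge1}m_j\lambda^{2j}$. If $\lambda<\lambda_c$, then
$$D=\mu\big((k_\lambda-1)^2\big)=\frac{d\lambda^2}{1-(d-1)\lambda^2},$$
and Cauchy–Schwarz gives
$$Q(0)=(T-1)\Big(1+\frac1{(\kappa-1)^2D}\Big).$$
If $\lambda\ge\lambda_c$, the same formula holds with $D=\infty$, as the test functions $h=1+c_N\sum_{j=1}^N\lambda^jq_j$ show. So $Q(0)<T$ is exactly condition (1). By (11), this condition is necessary for recovery.

*The upper bound.* Assume (1). By concavity there is a unique $\gamma^*\in(0,1)$ with $Q(\gamma^*)=T$, and $Q>T$ on $(\gamma^*,1]$. By (11), $\gamma_f\le\gamma^*$. Equality forces $h$ to be the unique minimizer $h^*$ of $Q_{\gamma^*}$.

The Lagrange condition for this minimizer is
$$(\alpha y+\beta)h^*=a_1y+a_0.$$
Integrate it against $\nu$, and then against $h^*\nu$. This gives
$$a_1+a_0=\alpha+\frac{\beta\kappa}{\kappa-1}=T-1,\qquad a_1+\frac{a_0\kappa}{\kappa-1}=T.$$
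Therefore $a_0=\kappa-1$, $a_1=T-\kappa$, and
$$h^*=\frac{(T-\kappa)y+\kappa-1}{\alpha y+\beta}.$$
So $\gamma^*$ solves (3). Conversely, if $\gamma\in(0,1)$ solves (3), the same two integrations show that the integrand is feasible and has $Q_\gamma=T$. It satisfies the Lagrange condition, so $Q(\gamma)=T$ and $\gamma=\gamma^*$.

*The bound is attained.* The function $h^*$ is positive and monotone in $y\ge0$. It is decreasing, because its covariance with $y$ under $\nu$ is $1-\kappa/(\kappa-1)<0$. So $1/h^*$ is an increasing fractional linear function of $\ell$. Its pole is at $y=-(\kappa-1)/(T-\kappa)$, which is $\ell=-\varepsilon^*$. Hence $1/h^*$ is an increasing affine image of $f_{-1,\varepsilon^*}$.

The pole lies strictly to the left of the support of $\nu$. By Lemma 2 and Proposition 1, applied to each layer, the shift $\varepsilon^*$ is allowed.

Finally, $Q_\gamma(h^*)$ is affine in $\gamma$, equals $T$ at $\gamma^*$, and exceeds $T$ at $1$. So $Q_0(h^*)<T$, and $1/h^*$ is a calibration with $\theta=1$ other than $r_f$. By Proposition 2, the harmonic mean recovers, with limiting accuracy $\gamma^*$. ∎

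### A.5 Partitions that fluctuate around a consensus

*Proof of Theorem 3.* Condition (1) reads $\Lambda>1$. The top eigenvalue of $\sum_t\Pi_t$ is simple, with unit eigenvector $(T\kappa)^{-1/2}\sum_t\sigma_t$. Its inner product with $\sigma_0$ is $\rho\sqrt{T/\kappa}$. Part 1 now follows from Theorem 2 and Proposition 2.

For part 3, let $\kappa_c=1+\sqrt{(T-1)/D}$. Then $1<\kappa_c<T$, and $\Lambda>1$ means $\kappa>\kappa_c$. For $h=1/r_f$, Cauchy–Schwarz gives
$$\nu_\lambda(h)-1=\mu\big((h-1)(k_\lambda-1)\big)\le\sqrt{D/(T-1)}=\frac1{\kappa_c-1}.$$
Equivalently, $1-H_{r_f}(\lambda)\le1/\kappa_c$. The generator $f$ recovers exactly when $\kappa(1-H_{r_f}(\lambda))>1$. So it recovers for all $\kappa>\kappa_c$ exactly when equality holds, that is, when
$$h=1+\frac{\kappa_c-1}{T-1}(k_\lambda-1)\quad\text{on }B.$$
Then $1/h$ is equivalent to the harmonic generator whose shift is (2) with $\kappa=\kappa_c$.

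For part 2 we reduce to reconstruction on a tree, as in [17]. Fix $R$ and $M$, and sample independent uniform nodes $i_1,\dots,i_M$. Put $\hat\sigma_j=\sqrt n\,\hat u_{i_j}$, so that $\mathbb E\hat\sigma_j^2=1$. The average
$$A=\frac1M\sum_j\hat\sigma_j\,\sigma_0(\xi_{i_j})$$
differs from $\langle\hat{\mathbf u},\iota\sigma_0\rangle$ by at most $M^{-1/2}$ in $L^2$.

By Step 1 of Section A.6, the balls of radius $R$ around the sampled nodes are, with high probability, disjoint copies of the ball in $\Gamma$. Their types converge in law to independent copies of the Markov chain on this tree. Group the balls according to the types on their boundary spheres.

Permuting the interior types among the balls of one group preserves all prescribed counts. It therefore preserves the joint law of types and matchings, which is uniform given those counts. Apply a uniformly random such permutation. The mean of $A$ is then $\frac1M\sum_j\hat\sigma_j\bar\sigma_j$, where $\bar\sigma_j$ is the average root label $\sigma_0$ in the group of $j$. Its variance is at most $2M^{-2}\sum_j\hat\sigma_j^2$.

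Let $n\to\infty$ and then $M\to\infty$. Cauchy–Schwarz and the law of large numbers give
$$\limsup_n\mathbb E|\langle\hat{\mathbf u},\iota\sigma_0\rangle|\le(\mathbb E\,Y_R^2)^{1/2},$$
where $Y_R\in[-1,1]$ is the conditional mean of the root label $\sigma_0$ given the types at depth $R$ of the tree.

Replace every node of the tree by a star with center $\sigma_0$ and leaves $\sigma_1,\dots,\sigma_T$, and let an edge of layer $t$ join the leaves $\sigma_t$. The chain becomes a symmetric binary broadcast process on a tree, with correlation $\rho$ on star edges and $\lambda$ on layer edges. For such processes, [9, Theorem 1.3′] states that $(\mathbb E|Y_R|)^2$ is at most twice the sum of the squared correlations between the root and the observed spins. Each change of layer along a path crosses two star edges, so this sum is at most
$$(T+1)\,dT\,\Lambda^{R-1}.$$
If $\Lambda<1$, it tends to zero as $R\to\infty$. ∎

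### A.6 Proof of Proposition 1

We follow the polynomial method of [5]. The use of rapid decay in Step 4 comes from [14]. Strong convergence for degree-regular block models is the subject of [22], and we include a proof only to have the precise statement needed for matchings.

By uniform approximation we may assume that the $f_t$ are polynomials. Then $X_n,X,X^0$ are the images of one self-adjoint element $\mathsf x$ of the real group algebra of $\Gamma$. Constants may depend on $\mathsf x$ and on the model.

*Step 1: local convergence.* Put $n_a=n\pi_a$ and $N_{ab}=n\pi_aP_t(a,b)$. Consider a set of disjoint edges, of which $e_{ab}$ have type $\{a,b\}$, covering $v_a$ nodes of type $a$. A matching of layer $t$ contains this set with probability
$$\frac{\prod_{a<b}(N_{ab})_{e_{ab}}\ \prod_a2^{e_{aa}}(N_{aa}/2)_{e_{aa}}}{\prod_a(n_a)_{v_a}},\tag{12}$$
where $(\cdot)_j$ is the falling factorial. To leading order, each edge contributes $P_t(a,b)/n_b$.

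Hence the typed balls around finitely many uniform nodes converge to independent copies of the stationary Markov chain on the Cayley tree of $\Gamma$, with transitions $P_s$. Using two nodes to control the variance, Lemma 1 gives $\iota^*U_g^n\iota\to J^*U_gJ$ in probability. This proves the first claim.

The density statement in Lemma 1 and the Courant–Fischer principle give one half of the second claim. If the spectral subspace of $X$ below $z$ has dimension at least $j$, then $X_n$ has at least $j$ eigenvalues below $z$ with high probability. For $z>b$ this subspace has infinite dimension, because $X^0$ commutes with right translations and $X-X^0$ has finite rank.

*Step 2: expected traces.* Let $g$ be cyclically reduced, of length at least two. Classify its fixed points by the typed, edge-labelled graph traced by the corresponding closed walk. This graph has minimum degree at least two.

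By (12), a graph with more edges than vertices contributes $O(1/n)$. The remaining graphs are cycles, one for each factorization $g=u^j$. Summing over its types, such a cycle contributes $1+\operatorname{Tr}P_u+O(1/n)$. Letters have no fixed points. Subtracting one for the constant vector, we obtain for every $g\in\Gamma$
$$\mathbb E\operatorname{Tr}U_g^n=n\tau(g)+\chi(g)+\eta(g)+O(1/n),\qquad\tau(g)=1_{g=e}.$$
Here $|\eta(g)|\le C(1+|g|)$. Moreover, $\eta$ is supported on reduced words of the form $a\,u\,u\,v\,a^{-1}$, where either $v$ is a nonnegative power of $u$, or $u=e$ and $v$ is a letter. We extend $\tau,\chi,\eta$ linearly.

*Step 3: smooth test functions.* Let $\phi$ be a polynomial of degree $q\ge1$, and let $\|\phi\|$ be its maximum modulus on $[-\|\mathsf x\|_1,\|\mathsf x\|_1]$. By (12), for $n\ge Cq$,
$$\frac1n\mathbb E\operatorname{Tr}\phi(X_n)=\frac{A(1/n)}{A_0(1/n)},\qquad A_0(s)=\prod_a\prod_{j<Cq}(1-js/\pi_a)^{dT},$$
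where $A$ is a polynomial of degree $O(q)$.

Let $n_1$ be an allowed value of $n$ of size $C'q^2$, with $C'$ large. On $[0,1/n_1]$ we have $\frac12\le A_0\le1$, and $|A_0^{(i)}|=O(q^{2i})$ for $i=1,2$. Also $|A|\le\|\phi\|$ at the allowed points $1/n$, whose spacing is $O(n_1^{-2})$. Markov's inequality for derivatives of polynomials then gives $|A|\le2\|\phi\|$ on the whole interval, and $|A^{(i)}|=O(q^{4i})\|\phi\|$. By Taylor's formula,
$$|(\chi+\eta)(\phi(\mathsf x))|\le Cq^4\|\phi\|,$$
$$\big|\mathbb E\operatorname{Tr}\phi(X_n)-(n\tau+\chi+\eta)(\phi(\mathsf x))\big|\le Cq^8\|\phi\|/n.$$
For $n<n_1$ the second bound follows directly from the first.

The operator $\phi(X)-\phi(X^0)$ has rank $O(q)$, so its trace norm is $O(q)\|\phi\|$. Expanding a smooth $\phi$ in Chebyshev polynomials, we find that $\phi\mapsto\eta(\phi(\mathsf x))$ extends to a compactly supported distribution, and that
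$$\mathbb E\operatorname{Tr}\phi(X_n)=n\tau(\phi(\mathsf x))+\operatorname{Tr}\big(\phi(X)-\phi(X^0)\big)+\eta(\phi(\mathsf x))+O(1/n).\tag{13}$$

*Step 4: the support of the last distribution.* Let $\mathsf y_1,\dots,\mathsf y_m$ have nonnegative coefficients and be supported on words of length at most $R$. Let $\mathsf b$ be the sum of all words of length at most $R$.

Consider a walk from $e$ to the reduced word $auuva^{-1}$, with steps of length at most $R$. Cut it at the first times $i_1\le\dots\le i_4$ at which it acquires the prefixes $a$, $au$, $auu$ and $auuv$. At each of these times it is within distance $R$ of the prefix. Hence
$$(\mathsf y_1\cdots\mathsf y_m)(auuva^{-1})\le\sum_{i_1\le\dots\le i_4}\mathsf Y_1(a)\mathsf Y_2(u)\mathsf Y_3(u)\mathsf Y_4(v)\mathsf Y_5(a^{-1}),$$
where $\mathsf Y_l=\mathsf b\,\mathsf y_{i_{l-1}+1}\cdots\mathsf y_{i_l}\mathsf b$, with $i_0=0$ and $i_5=m$.

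Given $u$, there are $O(Rm)$ relevant choices of $v$. Bound $\mathsf Y_4(v)$ by $\|\mathsf Y_4\|_2$, and apply Cauchy–Schwarz in $a$ and in $u$. This gives
$$\sum_g|\eta(g)|\,(\mathsf y_1\cdots\mathsf y_m)(g)\le C_R\,m^6\prod_i\|U^0(\mathsf y_i)\|.$$

The group $\Gamma$ has a free subgroup of index two. Haagerup's inequality [11] therefore gives $\|U^0(\mathsf y)\|\le CR^2\|\mathsf y\|_2$ for $\mathsf y$ supported on lengths at most $R$. Split $\mathsf x^q$ into factors $\mathsf x^j$ and one shorter power, and take absolute values of the coefficients in each factor. Since $\|\mathsf x^j\|_2\le\|X^0\|^j$,
$$\limsup_{q\to\infty}|\eta(\mathsf x^q)|^{1/q}\le(Cj^2)^{1/j}\|X^0\|.$$
Let $j\to\infty$. A compactly supported distribution whose moments grow at exponential rate at most $K$ is supported in $[-K,K]$ [5, Lemma 4.9]. So our distribution is supported in $[-\|X^0\|,\|X^0\|]$. Applying this to $c-\mathsf x$ for a large constant $c$ shows that it vanishes on $(-\infty,b)$.

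*Step 5: conclusion.* By (13), $\mathbb E\operatorname{Tr}\phi(X_n)\to\operatorname{Tr}\phi(X)$ for every smooth $\phi$ supported in $(-\infty,b)$. Let $z<b$ lie outside the spectrum of $X$, and let $N$ and $N_n$ count the eigenvalues of $X$ and $X_n$ below $z$. A smooth majorant of $1_{(-\infty,z]}$ gives $\limsup_n\mathbb EN_n\le N$. By Step 1, $N_n\ge N$ with high probability. Hence $N_n=N$ with high probability, which completes the proof. ∎

## References

[1] S. Belinschi, H. Bercovici, M. Capitaine, M. Février. Outliers in the spectrum of large deformed unitarily invariant models. *Ann. Probab.*, 2017.

[2] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[3] P. Biane. Processes with free increments. *Math. Z.*, 1998.

[4] M. Bożejko, M. Leinert, R. Speicher. Convolution and limit theorems for conditionally free random variables. *Pacific J. Math.*, 1996.

[5] C.-F. Chen, J. Garza-Vargas, J. Tropp, R. van Handel. A new approach to strong convergence. arXiv:2405.16026.

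[6] P.-Y. Chen, A. Hero. Multilayer spectral graph clustering via convex layer aggregation: theory and algorithms. arXiv:1708.02620.

[7] S. Chen, S. Liu, Z. Ma. Global and individualized community detection in inhomogeneous multilayer networks. *Ann. Statist.*, 2022.

[8] L. Dall'Amico, R. Couillet, N. Tremblay. Community detection in sparse time-evolving graphs with a dynamical Bethe-Hessian. *NeurIPS*, 2020.

[9] W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.

[10] S. Gong, D. Huang, Z. Li. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.

[11] U. Haagerup. An example of a non nuclear C\*-algebra which has the metric approximation property. *Invent. Math.*, 1979.

[12] A. Kumar, P. Rai, H. Daumé III. Co-regularized multi-view spectral clustering. *NIPS*, 2011.

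[13] W. Luo, W. Alghamdi, Y. M. Lu. Optimal spectral initialization for signal recovery with applications to phase retrieval. *IEEE Trans. Signal Process.*, 2019.

[14] M. Magee, M. de la Salle. Strong asymptotic freeness of Haar unitaries in quasi-exponential dimensional representations. Preprint, 2024.

[15] P. Mercado, A. Gautier, F. Tudisco, M. Hein. The power mean Laplacian for multilayer graph clustering. *AISTATS*, 2018.

[16] P. Mercado, F. Tudisco, M. Hein. Spectral clustering of signed graphs via matrix power means. *ICML*, 2019.

[17] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

[18] T. Pytlik, R. Szwarc. An analytic family of uniformly bounded representations of free groups. *Acta Math.*, 1986.

[19] A. Saade, F. Krzakala, L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *NIPS*, 2014.

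[20] X. Yang, B. Lin, S. Sen. Fundamental limits of community detection from multi-view data: multi-layer, dynamic and partially labeled block models. Preprint, 2024.

[21] X. Yang, S. Sen, Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

[22] Strong convergence of the degree regular block model by the polynomial method. arXiv:2612.17118.
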